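\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\gfp}{\mathrm{gfp}}
\newcommand{\Io}{I_{\mathrm{o}}}
\newcommand{\open}[1]{\tau^{\mathrm{o}}_{#1}}

\title{A Short Proof of the Modularity Theorem\\ for Non-Monotone Inductive Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ID-logic adds inductive definitions to classical logic. The models of a definition are its two-valued well-founded models. The Modularity theorem of Denecker and Ternovska says that a definition $\Delta$ may be replaced by the conjunction $\Delta_1\land\dots\land\Delta_n$ of its parts if these form a total reduction partition. This means that each part is total, and that some pre-well-order on atoms covers all dependencies and makes no two atoms of different parts mutually dependent.

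We give a short proof of this theorem for arbitrary first-order rule bodies and arbitrary domains. A structure fails to satisfy a definition exactly when it has a non-empty set of atoms of a certain kind, which we call a deadlock. In a reduction partition, such a set can be cut down until it lies in a single part. The proof uses no transfinite induction and no totality hypothesis, and the only result it quotes is the Knaster--Tarski theorem.
\end{abstract}

\section{Introduction}

Inductive definitions that involve negation are common in mathematics and in knowledge representation. ID-logic, also known as FO(ID) in its first-order form, treats them as formulas and interprets them by the well-founded semantics \cite{DT05,DT08,VRS91}. Recent work on the logic includes its proof theory \cite{VD26}. Since a large definition is usually written and analysed in pieces, it is important to know when it means the same as the conjunction of those pieces.

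Consider the following two definitions over the natural numbers:
\[
\Delta_1:=\left\{\begin{array}{l}
\forall x\,(E(x)\leftarrow x=0),\\
\forall x\,(E(s(x))\leftarrow O(x))
\end{array}\right\},
\qquad
\Delta_2:=\{\,\forall x\,(O(s(x))\leftarrow E(x))\,\}.
\]
Each mentions the predicate defined by the other, so neither can be evaluated first. Nevertheless, $\Delta_1\cup\Delta_2$ and $\Delta_1\land\Delta_2$ have the same model, because an atom about $n+1$ depends only on an atom about $n$. Denecker and Ternovska \cite{DT05} captured this situation by the notion of a \emph{reduction partition}. Their main result, the Modularity theorem, states that if $\{\Delta_1,\dots,\Delta_n\}$ is a total reduction partition of $\Delta$ in a structure $K$, then for every structure $M$ extending $K$,
\[
M\models\Delta\quad\text{iff}\quad M\models\Delta_1\land\dots\land\Delta_n .
\]
Vennekens and Denecker \cite{VD05} subsequently gave an algebraic account of modularity in ID-logic, based on the stratification theory of \cite{VGD06}. Theirs is the simplest earlier treatment known to us.

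We give a direct proof, in three steps.
\begin{itemize}
\item We characterise the models of a definition as the structures without a non-empty \emph{deadlock}. This notion refers only to single applications of the rules, and not to any fixpoint.
\item We observe that a set of atoms defined in $\Delta_i$ is a deadlock of $\Delta_i$ iff it is a deadlock of $\Delta$.
\item We show that, for a transitive reduction relation, the part of a deadlock below a given atom is again a deadlock. In a reduction partition, the part below a minimal atom lies in one $\Delta_i$.
\end{itemize}
The argument applies to every reduction partition, total or not. We claim no novelty for this strengthening, since the algebraic results of \cite{VGD06} have no totality hypothesis either. Our contribution is the proof.

Section~\ref{sec:approaches} reviews earlier proofs and the ideas that we borrow, and Section~\ref{sec:prelim} fixes the definitions. Deadlocks are introduced in Section~\ref{sec:deadlocks} and related to reduction relations in Section~\ref{sec:reductions}. Section~\ref{sec:modularity} derives the Modularity theorem, together with the decomposition, uniqueness and totality theorems that accompany it in \cite{DT05}.

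\section{Approaches to Modularity}\label{sec:approaches}

\subsection{Comparison of Transfinite Constructions}

The proof in \cite{DT05} follows the construction of the well-founded model. A simultaneous transfinite induction shows that a model of $\Delta$ satisfies each $\Delta_i$. For the converse, a reduction relation is turned into a family of lattice congruences, which are shown to be preserved by each layer of the semantics. This yields a uniqueness theorem for the conjunction. A second simultaneous transfinite induction, in a quotient lattice, yields a totality theorem for $\Delta$. The converse is obtained by combining these three results. A revised version of that paper appeared as \cite{DT08}; our statements and comparisons refer to \cite{DT05}.

\subsection{Algebraic Stratification}

The theory of \cite{VGD06} splits an operator on a product lattice into component operators, one for each stratum and each value of the lower strata. Its key step shows, by recursion and induction along the order on strata, that least fixpoints can be computed stratum by stratum \cite[Proposition~3.7]{VGD06}. This is carried through the lower, upper and partial stable operators, and then applied once more to reach the well-founded fixpoint \cite[Propositions~3.8--3.10, Theorem~3.11, Corollary~3.12]{VGD06}. To obtain the Modularity theorem, one must still relate the strata to the subdefinitions, each of which may consist of infinitely many strata interleaved with those of the others.

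That theory is more general than what we prove: it covers other lattices, other semantics, and well-founded fixpoints that are not two-valued. For the Modularity theorem, however, the product decomposition, the component operators and the inductions along the order can all be avoided.

\subsection{Unfounded Sets}

The plan of our proof comes from the theory of stable models. Among the models of a program, the stable ones are those containing no non-empty unfounded set \cite{LRS97}. Cutting a counterexample to stability down along the dependency graph is the idea behind loop formulas \cite{Lee05} and symmetric splitting \cite{FLLP09,HL16}. Stability is weaker than satisfaction in ID-logic, so we need a different kind of counterexample.

Deadlocks are built from the two inference steps of the well-founded semantics: deriving an atom, and falsifying an unfounded set \cite{VRS91}. The closest earlier idea is that of a terminal well-founded induction \cite{DV07}, a sequence of such steps that cannot be extended. Theorem~\ref{thm:deadlock} is a static counterpart of this idea, in which no sequence appears. A related description of well-founded models, by level mappings into the ordinals, is given in \cite{HW05}.

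\subsection{A Preview of the Proof}

Suppose that we wish to check a candidate model $M$. We erase the truth values of a set $B$ of defined atoms and try to recover at least one of them from the rules. There are two ways to succeed. We may derive an erased atom that was true in $M$, or we may find a non-empty unfounded set among the erased atoms that were false in $M$. If neither is possible, $B$ is a deadlock.

Atoms outside $B$ keep their values during this test. It therefore makes no difference whether they are defined elsewhere in $\Delta$ or are open. This is why the test is well suited to splitting a definition.

\section{Preliminaries}\label{sec:prelim}

\subsection{Preliminaries from Lattice Theory}

We use the following form of the Knaster--Tarski theorem \cite{Tarski55}.

\begin{theorem}\label{thm:tarski}
A monotone operator $G$ on the subsets of a set has a least fixpoint $\lfp(G)$ and a greatest fixpoint $\gfp(G)$. If $G(X)\subseteq X$, then $\lfp(G)\subseteq X$.
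\end{theorem}

A \emph{pre-well-order} is a reflexive and transitive relation $\preceq$ such that every non-empty set $B$ has a \emph{minimal} element, that is, an element $p\in B$ for which $q\in B$ and $q\preceq p$ imply $p\preceq q$.

\subsection{Preliminaries from ID-Logic}\label{sec:id}

The syntax and semantics are those of \cite{DT05}, written in terms of sets of atoms.

A \emph{definition} $\Delta$ over a vocabulary $\tau$ is a finite set of rules $\forall\bar y\,(P(\bar t)\leftarrow\psi)$, with $\psi$ a first-order formula built using $\land$, $\neg$ and $\exists$. Predicates occurring in rule heads are \emph{defined}. All other symbols of $\tau$, including all function and object symbols, are \emph{open}, and they form the vocabulary $\open{\Delta}$. For a defined predicate $P$, let $\varphi_P(\bar x)$ be the disjunction of the formulas $\exists\bar y\,(\bar x=\bar t\land\psi)$ over all rules for $P$, where $\bar x$ is new.

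A \emph{domain atom}, or simply an \emph{atom}, is an expression $P[\bar a]$ with $P$ a predicate of $\tau$ and $\bar a$ a tuple of domain elements. Let $I,J$ be $\tau$-structures with the same domain. A defined atom $P[\bar a]$ is \emph{derivable from $(I,J)$} if $\varphi_P[\bar a]$ is true when positive occurrences of defined predicates are read in $I$, and their negative occurrences and all open symbols are read in $J$. Here an occurrence is positive if it lies under an even number of negations, and negative otherwise.

Fix a $\open{\Delta}$-structure $\Io$ and let $D$ be the set of defined atoms over its domain. We identify a $\tau$-structure extending $\Io$ with the subset of $D$ that it makes true. For $X,Y\subseteq D$, put
\[
T(X,Y):=\{p\in D\mid p\text{ is derivable from }(X,Y)\}.
\]
By the choice of polarities, $T$ is monotone in $X$ and anti-monotone in $Y$. The \emph{stable operator} is
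\[
S(Y):=\lfp(T(\cdot,Y)).
\]
It is anti-monotone: if $Y\subseteq Y'$, then $T(S(Y),Y')\subseteq T(S(Y),Y)=S(Y)$, so $S(Y')\subseteq S(Y)$. Hence $S^2$ is monotone and, following \cite{VG93}, we define
\[
L:=\lfp(S^2),\qquad U:=\gfp(S^2).
\]
On the fixpoints of $S^2$, the operator $S$ is an order-reversing involution, so it exchanges the least and the greatest one. Thus
\begin{equation}\label{eq:LU}
L\subseteq U,\qquad L=S(U)=T(L,U),\qquad U=S(L)=T(U,L).
\end{equation}

\begin{definition}[model, total definition]
A $\tau$-structure $M$ extending $\Io$ \emph{satisfies} $\Delta$, written $M\models\Delta$, if $L=M=U$. The definition $\Delta$ is \emph{total in $\Io$} if $L=U$. If $K$ interprets only open symbols of $\Delta$, then $\Delta$ is \emph{total in $K$} if it is total in every $\open{\Delta}$-structure extending $K$.
\end{definition}

Whenever a $\tau$-structure $M$ is under discussion, $D$, $T$, $S$, $L$ and $U$ refer to the restriction $\Io$ of $M$ to $\open{\Delta}$.

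\section{Deadlocks}\label{sec:deadlocks}

Erasing the values of the atoms of $B$ from $M$ leaves the lower bound $M\setminus B$ and the upper bound $M\cup B$. The test described in the preview takes the following form.

\begin{definition}[deadlock]
A set $B\subseteq D$ is a \emph{deadlock of $\Delta$ at $M$} if
\begin{itemize}
\item[(D1)] $T(M\setminus B,\;M\cup B)$ contains no atom of $B\cap M$; and
\item[(D2)] for every non-empty $F\subseteq B\setminus M$, the set $T((M\cup B)\setminus F,\;M\setminus B)$ contains an atom of $F$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:loops}
For $\{P\leftarrow Q,\ Q\leftarrow P\}$ and $M=\{P,Q\}$, the set $\{P,Q\}$ is a deadlock: nothing is derivable from $(\emptyset,M)$, and (D2) is vacuous.

For $\{P\leftarrow\neg Q,\ Q\leftarrow\neg P\}$ and $M=\{P\}$, the set $\{P,Q\}$ is also a deadlock, since $T(\emptyset,\{P,Q\})=\emptyset$ and $Q\in T(\{P\},\emptyset)$. Here $M$ is a fixpoint of $S$, but it is not a model.

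In both cases, neither $\{P\}$ nor $\{Q\}$ is a deadlock.
\end{example}

\begin{theorem}[characterisation of models]\label{thm:deadlock}
For every definition $\Delta$ over $\tau$ and every $\tau$-structure $M$, we have $M\models\Delta$ iff $\Delta$ has no non-empty deadlock at $M$.
\end{theorem}

One direction rests on the following lemma, which says where to find a deadlock.

\begin{lemma}\label{lem:canonical}
For every $M\subseteq D$, the set $B:=(M\setminus L)\cup(U\setminus M)$ is a deadlock of $\Delta$ at $M$.
\end{lemma}

\begin{proof}
We have $M\setminus B\subseteq L$ and $U\subseteq M\cup B$. Hence
\[
T(M\setminus B,M\cup B)\subseteq T(L,U)=L,
\]
and $L$ is disjoint from $B\cap M=M\setminus L$. This proves (D1).

For (D2), let $F$ be a non-empty subset of $B\setminus M=U\setminus M$. Since $U=\lfp(T(\cdot,L))$, Theorem~\ref{thm:tarski} shows that $T(U\setminus F,L)$ is not contained in $U\setminus F$. It is contained in $T(U,L)=U$, so it contains an atom of $F$. So does its superset $T((M\cup B)\setminus F,M\setminus B)$.
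\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deadlock}]
If there is no non-empty deadlock at $M$, then the set in Lemma~\ref{lem:canonical} is empty. Thus $U\subseteq M\subseteq L\subseteq U$, and $M\models\Delta$.

Conversely, suppose that $L=M=U$. By \eqref{eq:LU}, $S(M)=T(M,M)=M$. Let $B$ be a deadlock at $M$, and put $X:=M\setminus B$ and $Y:=M\cup B$.

First, $T(X,Y)\subseteq T(M,M)=M$, so (D1) gives $T(X,Y)\subseteq X$. By Theorem~\ref{thm:tarski},
\begin{equation}\label{eq:first}
S(Y)\subseteq X.
\end{equation}
Second, let $F:=Y\setminus S(X)$. Since $M=S(M)\subseteq S(X)$, we have $F\subseteq B\setminus M$. Moreover, $T(Y\setminus F,X)\subseteq T(S(X),X)=S(X)$, which is disjoint from $F$. By (D2), $F$ is empty, that is,
\begin{equation}\label{eq:second}
Y\subseteq S(X).
\end{equation}
From \eqref{eq:second} and \eqref{eq:first} we get $S^2(X)\subseteq S(Y)\subseteq X$. Therefore $M=\lfp(S^2)\subseteq X$, and so $X=M$. Now \eqref{eq:second} gives $Y\subseteq S(M)=M$. Hence $B=Y\setminus X$ is empty.
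\end{proof}

\section{Reduction Relations}\label{sec:reductions}

A reduction relation bounds the set of atoms on which the rules for a given atom depend. Let $K$ be a structure interpreting some, possibly all, of the open symbols of $\Delta$. Given a binary relation $\preceq$ on the atoms over its domain, say that two $\tau$-structures \emph{agree below $q$} if they interpret function and object symbols in the same way and give the same value to every atom $r\preceq q$.

\begin{definition}[reduction relation \cite{DT05}]
The relation $\preceq$ is a \emph{reduction relation of $\Delta$ in $K$} if the following holds for every defined atom $q$ and all $\tau$-structures $I,J,I',J'$ extending $K$. If $I,I'$ agree below $q$ and $J,J'$ agree below $q$, then $q$ is derivable from $(I,J)$ iff it is derivable from $(I',J')$.
\end{definition}

\begin{lemma}[localisation]\label{lem:local}
Let $\preceq$ be a transitive reduction relation of $\Delta$ in $K$, and let $M$ be a $\tau$-structure extending $K$. If $B$ is a deadlock of $\Delta$ at $M$, then so is
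\[
B_p:=\{q\in B\mid q\preceq p\},
\]
for every atom $p$.
\end{lemma}

\begin{proof}
Let $q\in B_p$. By transitivity, an atom $r\preceq q$ belongs to $B$ iff it belongs to $B_p$. So $M\setminus B$ and $M\setminus B_p$ agree below $q$, as do $(M\cup B)\setminus F$ and $(M\cup B_p)\setminus F$ for any $F\subseteq D$, including $F=\emptyset$. Consequently, replacing $B$ by $B_p$ in the arguments of $T$ in (D1) and (D2) does not change whether $q$ is derivable.

The conditions for $B_p$ test only atoms $q\in B_p$. Since $B_p\cap M\subseteq B\cap M$ and $B_p\setminus M\subseteq B\setminus M$, they follow from the conditions for $B$.
\end{proof}

\section{Modularity}\label{sec:modularity}

\subsection{Partition of Definitions}

\begin{definition}[partition]
A \emph{partition} of $\Delta$ is a set $\{\Delta_1,\dots,\Delta_n\}$ of definitions whose union is $\Delta$ and whose sets of defined predicates are pairwise disjoint.
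\end{definition}

Each $\Delta_i$ is regarded as a definition over $\tau$, in which the predicates defined by the other parts are open. We write $D_i$ for the set of atoms defined in $\Delta_i$, so that $D$ is the disjoint union of $D_1,\dots,D_n$.

\begin{lemma}\label{lem:module}
Let $M$ be a $\tau$-structure and let $B\subseteq D_i$. Then $B$ is a deadlock of $\Delta_i$ at $M$ iff it is a deadlock of $\Delta$ at $M$.
\end{lemma}

\begin{proof}
For either definition, (D1) and (D2) ask whether atoms $P[\bar a]\in B$ are derivable from certain pairs of $\tau$-structures. These pairs are the same for both definitions, and their members differ from $M$ only on $B$. The formula $\varphi_P$ is also the same, because all rules for $P$ lie in $\Delta_i$.

The two evaluations of $\varphi_P$ could differ only at positive occurrences of predicates defined in the other parts. For $\Delta$ these are read in the first structure of the pair, and for $\Delta_i$ in the second. But both structures interpret those predicates as $M$ does.
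\end{proof}

One half of the Modularity theorem follows, with no condition on the partition.

\begin{theorem}[decomposition]\label{thm:decomposition}
Let $\{\Delta_1,\dots,\Delta_n\}$ be a partition of $\Delta$ and let $M$ be a $\tau$-structure. If $M\models\Delta$, then $M\models\Delta_1\land\dots\land\Delta_n$.
\end{theorem}

\begin{proof}
If $M\not\models\Delta_i$, then by Theorem~\ref{thm:deadlock}, $\Delta_i$ has a non-empty deadlock at $M$. By Lemma~\ref{lem:module}, it is a deadlock of $\Delta$. By Theorem~\ref{thm:deadlock} again, $M\not\models\Delta$.
\end{proof}

The converse can fail. Split either definition of Example~\ref{ex:loops} into its two rules. The only non-empty deadlock at the given structure $M$ then straddles the two parts, so $M$ satisfies both parts but not the whole.

\subsection{Reduction Partitions}

As before, $K$ is a structure that interprets only open symbols of $\Delta$.

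\begin{definition}[reduction partition \cite{DT05}]\label{def:redpart}
A partition $\{\Delta_1,\dots,\Delta_n\}$ of $\Delta$ is a \emph{reduction partition in $K$} if $\Delta$ has a reduction relation $\preceq$ in $K$ such that
\begin{itemize}
\item[(a)] $\preceq$ is a pre-well-order; and
\item[(b)] whenever $p\preceq q$ and $q\preceq p$, the atoms $p$ and $q$ are both open in $\Delta$ or both belong to the same $D_i$.
\end{itemize}
The partition is \emph{total in $K$} if every $\Delta_i$ is total in $K$.
\end{definition}

We can now prove the main theorem. The statement in \cite{DT05} is the special case in which the partition is also total in $K$.

\begin{theorem}[modularity]\label{thm:modularity}
Let $\{\Delta_1,\dots,\Delta_n\}$ be a reduction partition of $\Delta$ in $K$. For every $\tau$-structure $M$ extending $K$,
\[
M\models\Delta\quad\text{iff}\quad M\models\Delta_1\land\dots\land\Delta_n .
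\]
\end{theorem}

\begin{proof}
The implication from left to right is Theorem~\ref{thm:decomposition}. For the other one, suppose that $M\not\models\Delta$. By Theorem~\ref{thm:deadlock}, $\Delta$ has a non-empty deadlock $B$ at $M$. Take $\preceq$ as in Definition~\ref{def:redpart}, and let $p$ be minimal in $B$, say $p\in D_i$.

By Lemma~\ref{lem:local}, $B_p$ is a deadlock of $\Delta$ at $M$, and it contains $p$ by reflexivity. Every $q\in B_p$ satisfies $q\preceq p$, hence $p\preceq q$ by minimality, hence $q\in D_i$ by (b). By Lemma~\ref{lem:module}, $B_p$ is a non-empty deadlock of $\Delta_i$ at $M$. By Theorem~\ref{thm:deadlock}, $M\not\models\Delta_i$.
\end{proof}

\begin{example}
For the even and odd numbers of the introduction, let $K$ be the natural numbers with zero and successor. Put $q\preceq p$ if $q=p$ or the argument of $q$ is smaller than that of $p$. This is a reduction relation of $\Delta_1\cup\Delta_2$ in $K$, and it satisfies (a) and (b). Hence $\Delta_1\cup\Delta_2$ and $\Delta_1\land\Delta_2$ have the same models extending $K$.
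\end{example}

Since $\Delta$ has at most one model extending a given $\open{\Delta}$-structure, the uniqueness theorem of \cite{DT05} is now a consequence of modularity.

\begin{corollary}[uniqueness]
If $\{\Delta_1,\dots,\Delta_n\}$ is a reduction partition of $\Delta$ in a $\open{\Delta}$-structure $\Io$, then at most one $\tau$-structure extending $\Io$ satisfies $\Delta_1\land\dots\land\Delta_n$.
\end{corollary}

\subsection{Total Partitions}

The totality theorem of \cite{DT05} was not needed above. It is useful in its own right, because it guarantees that a model exists, and it follows from the same lemmas.

\begin{theorem}[totality]
If $\{\Delta_1,\dots,\Delta_n\}$ is a total reduction partition of $\Delta$ in $K$, then $\Delta$ is total in $K$.
\end{theorem}

\begin{proof}
Fix a $\open{\Delta}$-structure $\Io$ extending $K$, and suppose that $L\neq U$. Take $\preceq$ as in Definition~\ref{def:redpart}, and let $p$ be minimal in $U\setminus L$, say $p\in D_i$. Since $\Delta_i$ is total in $K$, it has a model $M$ that extends $\Io$ and agrees with $L$ on $D\setminus D_i$.

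By Lemma~\ref{lem:canonical}, $B:=(M\setminus L)\cup(U\setminus M)$ is a deadlock of $\Delta$ at $M$. It contains $U\setminus L$, and so it contains $p$. By Lemma~\ref{lem:local}, $B_p$ is a non-empty deadlock of $\Delta$ at $M$.

Suppose that some $q\in B_p$ lies outside $D_i$. Then $M$ and $L$ agree on $q$, so $q\in B$ implies $q\in U\setminus L$. Minimality gives $p\preceq q$, and (b) gives $q\in D_i$, which is absurd. Hence $B_p\subseteq D_i$. By Lemma~\ref{lem:module} and Theorem~\ref{thm:deadlock}, $M\not\models\Delta_i$, a contradiction.
\end{proof}

\section{Conclusion}

A structure that violates a definition has a non-empty deadlock, and for a reduction partition this deadlock can be chosen inside one part. This is all that the Modularity theorem requires. In its proof, the fixpoint semantics is examined only in Section~\ref{sec:deadlocks}, where neither partitions nor dependencies are involved. The well-foundedness of the reduction relation is used once, to choose a minimal atom. The argument concerns two-valued models, which are the models of ID-logic as defined in \cite{DT05}. For splitting three-valued well-founded models, or operators on other lattices, we refer to \cite{VGD06}.

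\end{document}
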